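\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathsf{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}{\operatorname{av}}

\begin{document}

\title{Annealing and critical depth in Deep Boltzmann Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a deep Boltzmann machine with $N$ Ising spins, $K$ layers, Gaussian couplings and no external field. Alberici, Barra, Contucci and Mingione bounded its quenched pressure from below by means of $K$ Sherrington--Kirkpatrick (SK) models. On the closed annealed region, and in a shrinking neighbourhood of it, we replace this bound by an asymptotic identity that involves a single SK model of explicit size and temperature. On the closed annealed region the error in the total quantity $\E\log Z$ is $O(KN^{-1/6}\log^8N)$. The depth may grow with $N$. We assume that the layer widths agree up to a factor $1+O(K^{-2})$, which at bounded depth allows arbitrary positive form factors. The exponent $1/6$ is optimal: for equal widths, at the boundary of the annealed region, the identity fails by a diverging amount when $N^{1/6}\log^2N\le K\le N^{2/3}$.
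\end{abstract}

\noindent\textbf{Keywords:} multi-layer spin glasses, critical point, finite size corrections, cavity method.

\section{Introduction and results}

At high temperature the logarithm of the partition function of the Sherrington--Kirkpatrick (SK) model stays within a bounded random distance of its annealed value, as Aizenman, Lebowitz and Ruelle proved in \cite{ALR}. The natural precision for a theory of the annealed regime is therefore $o(1)$ in the \emph{defect}
\[
D=\log\E Z-\E\log Z\ \ge 0,
\]
which is $N$ times the difference between the annealed and the quenched pressure.

In a deep Boltzmann machine (DBM) the spins lie in $K$ layers of widths $N_1,\dots,N_K$ and only consecutive layers interact. It is a multi-species model outside the convex class treated in \cite{BCMT,Pan}. The main theorem of Alberici, Barra, Contucci and Mingione \cite{ABCM} compares it with one SK model for each layer. Let $\rho=\mu_1>\dots>\mu_K$ be the eigenvalues of the tridiagonal matrix with off-diagonal entries $2\beta^2\sqrt{N_pN_{p+1}}/N$ and zero diagonal, and let $v$ be its positive unit eigenvector. When the free parameters of that theorem are chosen so that all the SK temperatures agree, it reads
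\be\label{old}
D^{DBM}_{\Lambda_N}(\beta)\ \le\ \sum_{p=1}^K D^{SK}_{N_p}\big(\sqrt{\rho/2}\big).
\ee
At fixed depth it follows that $D^{DBM}_{\Lambda_N}=o(N)$ for $\rho\le1$. This is the annealed region found in \cite{ABCM} and described for every $K$ in \cite{ACM}.

For a fixed number of species the limiting pressure is now known at all temperatures. This is due to Chen, Issa and Mourrat \cite{CIM} in zero field and to Boursier and Mourrat \cite{BM} with a field; see \cite{CHI} for vector spins. For balanced models the limit is that of a one-species model \cite{BS,CIM}. These formulas determine the defect up to $o(N)$. Finer results are available for multi-species models at high temperature \cite{DW}. At the critical point there are a variance bound in the convex case \cite{CL1} and a limit theorem for the spherical bipartite model \cite{CL2}. The critical SK model itself was analysed by Du and Huang \cite{DH1,DH2}; see also \cite{YC,CLSX}. We know of no published result that determines the defect of the Ising DBM up to $o(1)$ at $\rho=1$, even for $K=2$, or that does so for a depth growing with $N$.

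We work in zero field and assume $\max_pN_p\le(1+A/K^2)\min_pN_p$ for a constant $A$. Theorem \ref{main} gives, uniformly for $\rho\le1$ and $K\le N^{1/6}/\log^8N$,
\be\label{new}
D^{DBM}_{\Lambda_N}(\beta)= D^{SK}_{N_*}\big(\sqrt{\rho/2}\big)-\frac14\sum_{k=2}^K\log(1-\mu_k)+O\Big(\frac{K\log^8N}{N^{1/6}}\Big),
\qquad N_*=\Big\lfloor\Big(\sum_{p}\frac{v_p^3}{\sqrt{N_p}}\Big)^{-2}\Big\rfloor .
\ee
It also covers small positive values of $\rho-1$, and it identifies the overlaps of the DBM with those of the same SK model. Unlike \eqref{old}, it says nothing about a fixed $\rho>1$. For equal widths and $\rho=1$ it yields
\[
D^{DBM}_{\Lambda_N}=\tfrac K4\log2-\tfrac34\log K+\tfrac1{12}\log N+o(\sqrt{\log N}),
\]
whereas the right-hand side of \eqref{old} is asymptotic to $\frac K{12}\log (N/K)$. In the same case Theorem \ref{sharp} shows that for $N^{1/6}\log^2N\le K\le N^{2/3}$ the two main terms in \eqref{new} miss the defect by a diverging amount, whichever SK model is used. Up to logarithms, the critical depth is thus $N^{1/6}$. The corresponding width $N^{5/6}$ is the threshold found by Sodin \cite{So} at the spectral edge of random band matrices, although the proofs of our two theorems use no random matrix theory.

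Overlap bounds are first proved for the planted model by information percolation \cite{AB,PW}, and then carried to the quenched state by the Gaussian convexity of W.-K.~Chen \cite{WKC}. Y.~Chen \cite{YC} combined these two tools to bound the variance of the critical SK model. In a deep network a direct passage from the planted to the quenched state costs a factor $e^{CK}$, which is too much to reach the critical depth. We avoid this loss by planting only the last part of the disorder and arguing by induction on the size of the overlaps. The expansions that we use come from Talagrand's cavity method \cite[Chapters 1 and 11]{Tal}.

Section \ref{sec:def} fixes the setting. Sections \ref{sec:pl} and \ref{sec:qu} contain the overlap bounds. The formula for the pressure is proved in Section \ref{sec:main}, and Section \ref{sec:crit} deals with the boundary of the annealed region.

\section{Definitions}\label{sec:def}

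The sites $1,\dots,N$ are divided into $K\ge2$ layers $L_1,\dots,L_K$ of sizes $\Lambda_N=(N_1,\dots,N_K)$. The form factors are $\lambda_p=N_p/N$.

\begin{definition}
With i.i.d.\ standard Gaussian couplings $J_{ij}$ and spins $\sigma_i=\pm1$, the DBM and the SK model of size $n$ have Hamiltonians
\[
H_{\Lambda_N}(\sigma)=-\sqrt{\frac2N}\,\sum_{p=1}^{K-1}\sum_{(i,j)\in L_p\times L_{p+1}}J_{ij}\sigma_i\sigma_j,\qquad
H^{SK}_n(\sigma)=-\frac1{\sqrt n}\sum_{i,j=1}^nJ_{ij}\sigma_i\sigma_j .
\]
Their defects $D^{DBM}_{\Lambda_N}(\beta)$ and $D^{SK}_n(\beta)$ are $\log\E Z-\E\log Z$, with $Z=\sum_\sigma e^{-\beta H(\sigma)}$ and $\beta>0$.
\end{definition}

The quenched pressure of the DBM is therefore $\log2+\beta^2\sum_p\lambda_p\lambda_{p+1}-D^{DBM}_{\Lambda_N}(\beta)/N$. In this normalisation the SK model is critical at $\beta=1/\sqrt2$. For a pair $e=ab$ of distinct replicas we put $\tau_i^e=\sigma_i^a\sigma_i^b$. The layer overlap $q^e_p$ is the average of $\tau^e_i$ over $L_p$, and $q^e$ is the overlap of the SK model. When no pair is indicated, $e=12$.

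\begin{definition}
Let $M$ be the symmetric $K\times K$ matrix whose nonzero entries are $M_{p,p+1}=M_{p+1,p}=2\beta^2\sqrt{\lambda_p\lambda_{p+1}}$. Its eigenvalues are $\rho=\mu_1>\dots>\mu_K$, and $v$ is its positive unit eigenvector. We set
\[
w_p=\frac{v_p}{\sqrt{\lambda_p}},\qquad \kappa=\sum_p\lambda_pw_p^3,\qquad N_*=\lfloor N/\kappa^2\rfloor,\qquad
\Gamma=-\frac14\sum_{k=2}^K\log(1-\mu_k),\qquad R^e=\sum_p\lambda_pw_pq^e_p .
\]
\end{definition}

We also regard $w$ as a vector of $\R^N$ that is constant on the layers, and write $\av$ for the average over sites. Thus $\av w^2=1$ and $\kappa=\av w^3\ge1$. Put
\be\label{scales}
\cL=\log N,\qquad\delta_0=\max(N^{-1/3},\rho-1),\qquad\delta=\cL^4\delta_0,\qquad\varepsilon=K\sqrt N\,\delta^2 .
\ee
Our assumptions are, for a fixed $A>0$,
\be\label{hyp}
\max_pN_p\le\Big(1+\frac A{K^2}\Big)\min_pN_p,\qquad\varepsilon\le1 .
\ee
They are in force everywhere except in Lemmas \ref{perc} and \ref{explore} and Theorem \ref{sharp}. The constants $c,C>0$ depend only on $A$ and on the number of replicas, and $N$ is larger than a number depending on $A$. Since $N\delta^3\ge\cL^{12}$, \eqref{hyp} gives $K^2\delta\le\cL^{-12}$ and $K\le N^{1/6}$.

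The interpolations take place in the following class of models.

\begin{definition}
Let $P$ be a symmetric $N\times N$ matrix with nonnegative entries, and let $B_{ij}$ be independent Brownian motions with filtration $(\cF_t)$. Set
\[
H_t(\sigma)=\sum_{i,j}\sqrt{P_{ij}/2}\,B_{ij}(t)\sigma_i\sigma_j,\qquad
\xi_t(\sigma)=\frac{e^{H_t(\sigma)}}{\E e^{H_t(\sigma)}},\qquad W_t=2^{-N}\sum_\sigma\xi_t(\sigma).
\]
A \emph{replica of time $t$} is a sample from the Gibbs measure $\langle\cdot\rangle_t$ with weights proportional to $\xi_t$. For $t\le s$ and a function $f$ of replicas of times $t$ or $s$, we define the probability average
\[
\nu_{t,s}(f)=\E\Big[\frac{W_s}{W_t}\langle f\rangle\Big].
\]
Replicas have time $s$ unless we say otherwise.
\end{definition}

The state $\nu_{s,s}$ is the quenched one and $\nu_{0,s}$ is the planted one. The energies of a pair $e$ have covariance $t_eU^e$, where $t_e$ is the smaller of the two times and $U^e=\frac12\tau^e\cdot P\tau^e$. The DBM corresponds to time $\rho$ and to the matrix $P^{DBM}$ with entries $2\beta^2/(\rho N)$ between consecutive layers and $0$ elsewhere. In that case $D^{DBM}_{\Lambda_N}=-\E\log W_\rho$. On vectors that are constant on the layers, $\rho P^{DBM}$ has the eigenvalues $\mu_k$, and $P^{DBM}w=w$.

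If $P$ depends on a parameter and $f$ is a fixed function of $n$ replicas, Gaussian integration by parts gives
\be\label{deriv}
\dot\nu_{t,s}(f)=\sum_ea_e\,t_e\,\nu_{t,s}(f\dot U^e),\qquad (\E\log W_t)^{\textstyle\cdot}=-\frac t2\,\nu_{t,t}(\dot U).
\ee
The sum is over pairs of distinct replicas, among the $n$ given ones and at most two new ones of either time. There are no diagonal terms because $\xi_t$ is normalised. The coefficients are bounded in terms of $n$, and $a_e=1$ if both replicas are given ones. If $t=s$, the other coefficients are $a_{a,n+1}=-n$ and $a_{n+1,n+2}=n(n+1)/2$, so that $\sum_ea_e=0$.

We shall use \cite[Theorem 1]{WKC}: if $F$ is a convex function of a standard Gaussian vector and has finite exponential moments, then $\theta\mapsto\theta^{-1}\log\E e^{\theta F}$, with value $\E F$ at $0$, is convex on $\R$. When $\E e^F=1$, comparison with the tangent at $\theta=1$ gives
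\be\label{convex}
-\E F\le\E Fe^F,\qquad\log\E e^{-F}\le2\,\E Fe^F .
\ee
This applies to $F=\log(W_t/W_{t_0})$ conditionally on $\cF_{t_0}$. By It\^o's formula, in that case
\be\label{entropy}
\E[Fe^F\mid\cF_{t_0}]=\frac12\int_{t_0}^t\E\Big[\frac{W_s}{W_{t_0}}\langle U\rangle_s\,\Big|\,\cF_{t_0}\Big]ds,
\qquad \langle U\rangle_s=\frac12\sum_{i,j}P_{ij}\langle\sigma_i\sigma_j\rangle_s^2\ge0 .
\ee

\begin{definition}
A pair $(P,\Pi)$ of symmetric matrices with nonnegative entries is \emph{admissible} if $P$ has spectral radius $1$, $\Pi$ is an orthogonal projection with $P\Pi=P$, both are constant on the blocks of a partition of the sites into at most $K+2$ classes, and for all $\ell\ge0$
\be\label{heat}
(P^\ell\Pi)_{ij}\le\frac{C_0}N\Big(1+\frac K{\sqrt{\ell+1}}\Big),\qquad\sum_j(P^\ell\Pi)_{ij}\le C_0 .
\ee
Here $C_0\ge1$ is a sufficiently large constant depending on $A$.
\end{definition}

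Two functions will appear throughout:
\[
b(x)=1+K\sqrt x,\qquad\cE(r)=\frac{Nr^3}{b(r)} .
\]
The first controls the number of eigenvalues of $P$ within $x$ of $1$. The second will be the cost of an overlap $r$ in one layer. Summation of \eqref{heat} gives, for $0<x\le1$,
\be\label{res}
\big((I-(1-x)P)^{-1}\Pi\big)_{ij}\le\frac{Cb(x)}{Nx},\qquad\sum_j\big((I-(1-x)P)^{-1}\Pi\big)_{ij}\le\frac Cx .
\ee

\begin{lemma}\label{spectral}
Let $\Pi$ be the operator that averages over each layer and let $P_w=ww^T/N$. Then $\max_pw_p\le C$, the pair $((1-u)P^{DBM}+uP_w,\Pi)$ is admissible for every $u\in[0,1]$, and
\be\label{gap}
1-(1-u)\mu_k\ge c\,(u+k^2/K^2),\qquad 2\le k\le K .
\ee
In particular $\Gamma$ is well defined.
\end{lemma}

\begin{proof}
Write $P=P^{DBM}$ and $\alpha=\pi/(K+1)$. For equal widths, $\mu_k$ is proportional to $\cos k\alpha$ and $v_p$ to $\sin p\alpha$. In general $4\beta^2\lambda_{\min}\cos\alpha\le\rho\le4\beta^2\lambda_{\max}\cos\alpha$. Hence the mass that a row of $P$ gives to a neighbouring layer is at most $\frac12(1+C/K^2)$, and comparison with the simple random walk proves \eqref{heat} for $\ell\le K^2$. Let $m=\lfloor K^2/2\rfloor$. For $\ell\ge2m$ the spectral theorem bounds both $(P^\ell)_{ij}$ and $w_i^2/N$ by $\max_j(P^{2m})_{jj}\le C/N$. This proves \eqref{heat} for $P$ and the bound on $w$. Admissibility follows from
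\[
((1-u)P+uP_w)^\ell=(1-u)^\ell P^\ell+(1-(1-u)^\ell)P_w .
\]

Let $y_p$ be proportional to $\lambda_pw_p$, with maximum $y_{p_0}=1$, and put $y_0=y_{K+1}=0$. The eigenvalue equation is $y_{p-1}+y_{p+1}=(2+V_p)y_p$, where $2+V_p=\rho/(2\beta^2\lambda_p)$, so that $|V_p|\le C/K^2$. The second differences of $y$ are $O(K^{-2})$ and its first differences sum to zero. The latter are therefore $O(1/K)$, and $y_p\le C\sin p\alpha$. Define $\theta>0$ by $2\cosh\theta=2+C/K^2$. The maximum principle on $[0,p_0]$ gives $y_p\ge\sinh(\theta p)/\sinh(\theta p_0)\ge cp/K$, and the same argument applies on $[p_0,K+1]$. Thus $v_p$ is comparable to a multiple of $\sin p\alpha$. Now
\[
(vf)\cdot(I-M/\rho)(vf)=\sum_p\frac{M_{p,p+1}}\rho\,v_pv_{p+1}(f_{p+1}-f_p)^2,\qquad|vf|^2=\sum_pv_p^2f_p^2 .
\]
Both forms are comparable to their versions for equal widths. By the min-max principle, $1-\mu_k/\rho\ge c(1-\cos k\alpha/\cos\alpha)\ge ck^2/K^2$ for $k\ge2$. As $\rho-1\le K^{-2}\cL^{-16}$, we obtain $1-\mu_k\ge ck^2/K^2$, and then \eqref{gap}.
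\end{proof}

\section{Overlap bounds in the planted state}\label{sec:pl}

By \emph{percolation with rates $S$} we mean the random graph in which the edges $\{i,j\}$ are present independently with probabilities $1-e^{-S_{ij}}$. Its clusters are denoted by $\cC$, and $h(\cC)=\sum_{i\in\cC}h_i$. The first lemma is the inequality of \cite{AB,PW}, written for products of any number of spins.

\begin{lemma}\label{perc}
In percolation with rates $sP$, for every set $X$ of sites and every vector $h\ge0$,
\[
0\le\nu_{0,s}\Big(\prod_{i\in X}\tau_i\Big)\le\Pb\big(|X\cap\cC|\text{ is even for all }\cC\big),\qquad
\nu_{0,s}(e^{\pm h\cdot\tau})\le\E\prod_\cC\cosh h(\cC).
\]
\end{lemma}

\begin{proof}
Let $S=sP$. Under $W_s\,d\Pb$ the Gibbs measure is the posterior law of a uniform configuration $\sigma^*$, given the observations $\sqrt{S_{ij}}\sigma_i^*\sigma_j^*+z_{ij}$, $i<j$, with standard Gaussian noise. The quantity to be bounded is the mean square of the posterior mean of $\sigma_X^*=\prod_{i\in X}\sigma^*_i$. We replace the observations one at a time by erasure channels, which reveal $\zeta=\sigma_i^*\sigma_j^*$ with probability $1-e^{-S_{ij}}$.

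Condition on all the other observations. Let $m$ be the mean of $\zeta$, and $m'$ its mean after the observation on $\{i,j\}$ is added. The posterior mean of $\sigma^*_X$ is an affine function of $m'$, the same for both channels, and $\E m'=m$. It thus suffices to compare $\E m'^2$. For the erasure channel, $\E(1-m'^2)=e^{-S_{ij}}(1-m^2)$. For the Gaussian channel put $l_\pm=\exp(\pm\sqrt{S_{ij}}z-S_{ij}/2)$ with $z$ standard Gaussian. Then
\[
\E(1-m'^2)=e^{-S_{ij}}(1-m^2)\,\E\Big(\frac{1+m}2\,l_++\frac{1-m}2\,l_-\Big)^{-1}\ge e^{-S_{ij}}(1-m^2)
\]
by Jensen's inequality. So no replacement decreases the mean square. At the end $\sigma_X^*$ is known if $X$ meets every cluster evenly, and has mean zero otherwise. The last claim follows by expanding $\prod_i(\cosh h_i\pm\tau_i\sinh h_i)$ and giving each cluster an independent uniform sign.
\end{proof}

The next proof uses a ghost vertex, as in \cite{AiB}, and an exploration martingale, in the spirit of \cite{NP}.

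\begin{lemma}\label{explore}
Let the rates $S$ be constant on the blocks of a partition into $K'$ classes, and let $0<r\le1$. Let $h,\psi\ge0$ be constant on the classes, with $\psi\le r/4$ and $h\le(1+r/2)\psi-S\psi$ coordinatewise. Then
\[
\E\prod_\cC\cosh h(\cC)\le\exp\Big(h\cdot\psi+r^2\sum_i\psi_i+K'r^2\Big).
\]
\end{lemma}

\begin{proof}
Join each site $i$ to a ghost vertex with probability $1-e^{-h_i}$, and let $X$ be the set of sites connected to the ghost. Given the clusters, $e^{h(X)}$ has mean $\prod_\cC(2\cosh h(\cC)-1)$. It is therefore enough to bound $\E e^{h(X)}$.

An exploration of $X$ tests each edge in at most one direction. Hence $X$ has the law of the set reached from the ghost along arrows, where the numbers of arrows from $j$ to $i$ and from the ghost to $i$ are independent Poisson variables with means $S_{ij}$ and $h_i$. Reveal the arrows of the ghost, and then those of each reached site in turn. The arrows sent into a class $p$ of size $n_p$ land on independent uniform sites of it.

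Start with $Y=1$. When an arrow reaches a new site of class $p$, in which $k$ sites were already reached, multiply $Y$ by $1+\psi_p/(1-k/n_p)$. Each arrow into class $p$ multiplies $Y$ on average by at most $1+\psi_p$. So the ghost multiplies it on average by at most $e^{h\cdot\psi}$, and a site $j$ by at most $e^{(S\psi)_j}$. The final value satisfies
\[
\E\Big[Y\exp\Big(-\sum_{j\in X}(S\psi)_j\Big)\Big]\le e^{h\cdot\psi}.
\]
Each factor is at least $1+\psi_p(1+r\mathbf 1_{k\ge rn_p})$. Since $\psi_p\le r/4$, its logarithm is at least $(1+r/2)\psi_p-r\psi_p\mathbf 1_{k<rn_p}$. At most $rn_p+1$ factors of class $p$ have $k<rn_p$. Hence $\log Y\ge(1+r/2)\psi(X)-r^2\sum_i\psi_i-K'r^2$, and the lemma follows.
\end{proof}

\begin{proposition}\label{planted}
Let $(P,\Pi)$ be admissible. There is $c_0\in(0,1)$, depending only on $A$, such that
\begin{align}
\nu_{0,s}\big(\|\Pi\tau\|_\infty\ge r/2\big)&\le e^{-c_0\cE(r)}&&\text{for }s\le1+\delta_0,\ \ \delta\le r\le C_0,\label{pl1}\\
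\nu_{0,1-x}\big(e^{xU/2}\big)&\le e^{Cb(x)}&&\text{for }0<x\le1.\label{pl2}
\end{align}
\end{proposition}

\begin{proof}
Fix a site $i$ and let $r_1=ar$, where the constant $a\le1/C_0$ is chosen below. Take $h=\theta\,\Pi e_i$, with $e_i$ the $i$-th basis vector, and $\psi=((1+r_1/2)I-(1+\delta_0)P)^{-1}h$. Since $\delta_0\le r_1/8$, \eqref{res} gives $\psi\le C\theta b(r_1)/(Nr_1)$ and $\sum_j\psi_j\le C\theta/r_1$. Thus Lemma \ref{explore} applies to $S=sP$ and $r_1$ if $\theta=cNr_1^2/b(r_1)$. Using $\sum_jh_j\le C_0\theta$ and $Kb(r_1)\le Nr_1$, we get from Lemma \ref{perc}
\[
\nu_{0,s}\big(e^{\pm\theta(\Pi\tau)_i}\big)\le e^{C_1\theta r_1},
\]
with $C_1$ independent of $a$. For $a\le1/(4C_1)$ the event $|(\Pi\tau)_i|\ge r/2$ has probability at most $2e^{-\theta r/4}$. Since $\theta r\ge c\cE(r)\ge c\cL^{12}$, a union bound gives \eqref{pl1}.

For \eqref{pl2} we prove an analogue of Newman's Gaussian inequality \cite{New}. Let $s=1-x$ and let $g$ be a centred Gaussian vector with covariance $\Sigma=\sum_{\ell\ge0}(sP)^\ell$. If $X$ meets every cluster evenly, its points can be paired by edge-disjoint open paths: take a pairing of minimal total length in a spanning forest. A union bound over pairings and paths shows that this event has probability at most $\E\prod_{i\in X}g_i$, by Wick's formula. Because $\Sigma_{ij}\ge0$ and $\Sigma_{ii}\ge1$, Lemma \ref{perc} gives $\nu_{0,s}(\tau_{i_1}\cdots\tau_{i_m})\le\E g_{i_1}\cdots g_{i_m}$ even if indices are repeated. The power series of $e^{xU/2}$ has nonnegative coefficients, so
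\[
\nu_{0,s}(e^{xU/2})\le\Big(\frac{\det(I-sP)}{\det(I-(s+x/2)P)}\Big)^{1/2}
=\exp\Big(\frac12\int_s^{s+x/2}\tr P(I-uP)^{-1}du\Big).
\]
By \eqref{res} the trace is at most $\tr\Pi(I-uP)^{-1}\le Cb(x)/x$.
\end{proof}

\section{Overlap bounds in the quenched state}\label{sec:qu}

In this section $(P,\Pi)$ is admissible. We say that $\cH(r)$ holds if
\[
\nu_{t,s}\big(\|\Pi\tau\|_\infty>r\big)\le\exp\big(-\cE(r)/\cL^2\big)\qquad\text{for all }0\le t\le s\le1+\delta_0 .
\]
Our aim is $\cH(\delta)$. Since $\xi_t$ is a martingale, a pair that contains a replica of time $t$ has the same law under $\nu_{t,s}$ as a pair under $\nu_{t,t}$. So $\cH(r)$ controls all pairs, whatever their times.

In the next two lemmas $\cH(r)$ is assumed for some $r\in[\delta,1]$, and $\nu=\nu_{t,s}$. All the functions averaged are bounded by $N^{10}\exp(\cE(r)/(2\cL^2))$. The event that some pair has $\|\Pi\tau^e\|_\infty>r$ then contributes $O(N^{-20})$. We omit such terms, which are smaller than the errors in all our applications.

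\begin{lemma}\label{cavity}
Fix a site $i$ and put $m^e=\sum_{j\ne i}P_{ij}\tau_j^e$. Let $f$ be a function of $n$ replicas that does not depend on their spins at $i$, and let $e\ne e'$ be pairs of these replicas. Then
\be\label{cav1}
\nu(\tau_i^e\tau_i^{e'}f)=O(r\,\nu|f|),\qquad\nu(\tau_i^ef)=t_e\,\nu(m^ef)+O(r^2\nu|f|).
\ee
If $t=s$, then with $a_c=1$ for $c\le n$ and $a_{n+1}=-n$,
\be\label{cav2}
\nu(\tau_i^{12}f)=t\,\nu(m^{12}f)+t^2\sum_{c=3}^{n+1}a_c\,\nu(m^{1c}m^{2c}f)+O(r^3\nu|f|).
\ee
\end{lemma}

\begin{proof}
Let $\nu^u$ be the state obtained by multiplying $P_{ij}$ and $P_{ji}$, $j\ne i$, by $u\in[0,1]$. In \eqref{deriv} we have $\dot U^e=\tau_i^em^e$. As $|m^e|\le C_0$, Gronwall's lemma gives $\nu^u(F)\le C\nu(F)$ for $F\ge0$. Moreover $|m^e|\le C_0\|\Pi\tau^e\|_\infty+P_{ii}$ and $P_{ii}\le CK/N\le r^2$. Consequently the $k$-th derivative of $\nu^u(F)$ is $O(r^k\nu|F|)$ for $k\le3$ and any $F$.

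Under $\nu^0$ the spins at $i$ are independent uniform signs, independent of the other spins. A product of factors $\tau_i^e$ thus has mean zero unless every replica occurs an even number of times in it. For $F=\tau_i^e\tau_i^{e'}f$ the value at $u=0$ vanishes. For $F=f$ the first derivative vanishes, so $\nu(f)=\nu^0(f)+O(r^2\nu|f|)$. For $F=\tau_i^ef$ the value vanishes and the first derivative is $t_e\nu^0(m^ef)$. For $e=12$ and $t=s$, the second derivative keeps only the two pairs $1c$ and $2c$, in either order, and equals $2t^2\sum_ca_c\nu^0(m^{1c}m^{2c}f)$. Apply Taylor's formula, and then replace $\nu^0$ by $\nu$ using the case $F=f$.
\end{proof}

The second lemma says that modes separated from the critical point by a gap $x$ have their Gaussian variance, even after a strong tilt. Its error term is
\[
\omega_r(x)=\frac{r\,b(x)}x+\frac{r^2\sqrt{Nb(x)}}{x^{3/2}}+\frac{Nr^4}{x^2}.
\]
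Since $b(x)\le b(\gamma)\sqrt{x/\gamma}$ for $x\ge\gamma$, we have
\be\label{intomega}
\int_\gamma^1\omega_r(x)\,dx\le C\Big(rK+r\log\frac1\gamma+\sqrt{\frac{b(\gamma)Nr^4}\gamma}+\frac{Nr^4}\gamma\Big).
\ee

\begin{lemma}\label{massive}
Fix a pair $e$ and $x\in[1/N,1]$. Let $\Pi'$ be an orthogonal projection commuting with $P$. Assume that $I-t_eP\ge xI$ on its range and that $\tr\Pi'(I-t_eP)^{-1}\le Cb(x)/x$, inverses being taken on that range. Let $G$ satisfy one of the following conditions.
\begin{enumerate}
\item[(i)] $G$ is a function of $\tau^{12}$, $e\ne12$, $0\le\log G\le\cE(r)/(2\cL^2)$, and a change of $\tau^{12}_i$ changes $\log G$ by at most $C(r+|(P\tau^{12})_i|)$.
\item[(ii)] $1\le G\le3$, and a change of the spins at one site changes $G$ by at most $Cr^2$.
\end{enumerate}
Then, for every symmetric $Q=Q\Pi'$ of norm at most $1$ that commutes with $P$,
\[
\frac{\nu(G\,\tau^e\cdot Q\tau^e)}{\nu(G)}=\tr Q(I-t_eP)^{-1}+O(\omega_r(x)).
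\]
\end{lemma}

\begin{proof}
Write $\tilde\nu(F)=\nu(GF)/\nu(G)$. If $f$ does not depend on the site $i$, we claim that
\be\label{tilted}
\tilde\nu(\tau^e_if)=t_e\,\tilde\nu(m^ef)+O(r^2\tilde\nu|f|).
\ee
In case (ii), freeze the spins at $i$ in $G$ and use \eqref{cav1}. In case (i), write $G=G_0(1+\eta\tau_i^{12})$ with $G_0$ and $\eta$ independent of the site $i$. Then $G_0\le CG$, and $|\eta|\le Cr$ outside the exceptional event. The first estimate in \eqref{cav1} bounds $\nu(\tau_i^e\tau_i^{12}\eta G_0f)$ by $Cr^2\nu(G|f|)$. The second gives $\nu(\tau_i^eG_0f)=t_e\nu(m^eG_0f)+O(r^2\nu(G|f|))$. Replacing $G_0$ by $G$ on the right produces an error of the same order. This proves \eqref{tilted}.

Let $\tau=\tau^e$, $B=Q(I-t_eP)^{-1}$ and $f=(B\tau)_i-B_{ii}\tau_i$. As $P_{ii}\le r^2$, \eqref{tilted} becomes
\[
\tilde\nu\big((\tau-t_eP\tau)_i(B\tau)_i\big)=B_{ii}+O\big(r|B_{ii}|+r^2\tilde\nu|(B\tau)_i|\big).
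\]
We sum over $i$. The sum of the $|B_{ii}|$ is at most the trace norm of $B$, hence at most $Cb(x)/x$. Also $|B\tau|\le|\Pi'\tau|/x$. With $Y=\tilde\nu(|\Pi'\tau|^2)$, the Cauchy--Schwarz inequality gives
\[
\tilde\nu(\tau\cdot Q\tau)=\tr B+O\big(rb(x)/x+r^2\sqrt{NY}/x\big).
\]
The choice $Q=\Pi'$ shows that $Y\le C(b(x)/x+Nr^4/x^2)$. Inserting this bound completes the proof.
\end{proof}

\begin{proposition}\label{quenched}
$\cH(\delta)$ holds for every admissible pair.
\end{proposition}

\begin{proof}
By \eqref{heat}, $\cH(r)$ is trivial for $r>C_0$. We fix $r\in[\delta,C_0]$, assume $\cH(\bar r)$ for $\bar r=\cL r$, and prove $\cH(r)$. No constant below depends on $r$, so the proposition follows by iteration.

Write $\cE=\cE(r)\ge\cL^{12}/2$ and note that $\cL^{5/2}\cE\le\cE(\bar r)\le\cL^3\cE$. Put
\[
\gamma=\min\big(1,\ \cL^6\,\bar r\,b(\bar r)\big),\qquad t_0=1-\gamma .
\]
The function $Ny^3/b(y)^{5/2}$ is increasing, and it exceeds $\cL^9$ at $y=\delta$ because $b(\delta)\le2$. Hence
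\be\label{budget}
b(\gamma)\le\cL^3b(\bar r)^{3/2}\le\frac{\cE(\bar r)}{\cL^6}\le\frac\cE{\cL^3},\qquad\text{and}\qquad
\frac{N\bar r^4}\gamma=\frac{\cE(\bar r)}{\cL^6}\le\frac\cE{\cL^3}\quad\text{if }\gamma<1 .
\ee

\emph{Step 1: times $t\le t_0$.} Let $G$ be a function of $\tau^{12}$ with the bounds of Lemma \ref{massive}(i) at the scale $\bar r$. We claim that
\be\label{transfer}
\nu_{t,s}(G)\le e^{C\cE/\cL^3}\,\nu_{0,s}(G)\qquad\text{for }t\le\min(s,t_0).
\ee
There is nothing to prove if $\gamma=1$, so let $\gamma<1$; then $\bar r\le\gamma$. Give time $s$ to the replicas $1,2,3$ and time $t$ to the replicas $4,5$. We have
\[
\nu_{t,s}(G)=\E\Big[W_t^{-1}W_s^{-1}\,4^{-N}\sum_{\sigma^1,\sigma^2}G\,\xi_s(\sigma^1)\xi_s(\sigma^2)\Big].
\]
Only the covariances that involve $H_t$ depend on $t$, and Gaussian integration by parts gives
\[
\partial_t\nu_{t,s}(G)=\nu_{t,s}\big(G\,(U^{45}-U^{14}-U^{24}+U^{34})\big).
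\]
All four pairs have $t_e=t$. By \eqref{res}, Lemma \ref{massive} applies to each of them with $\Pi'=\Pi$, $Q=P$ and $x=1-t$. The four traces cancel, so $|\partial_t\log\nu_{t,s}(G)|\le C\omega_{\bar r}(1-t)$. By \eqref{intomega} and $\bar r\le\gamma$, the integral of this bound is at most $C(b(\gamma)+N\bar r^4/\gamma)$. Now \eqref{budget} gives \eqref{transfer}.

Let $[y]_0^z=\min(\max(y,0),z)$ and $\cE_1=\cE/\cL^{3/2}$. We use \eqref{transfer} for the functions defined by
\[
\log G_1=c_0\cE\,\big[2\|\Pi\tau\|_\infty/r-1\big]_0^1,\qquad\log G_2=[xU/2]_0^{\cE_1}\quad(0<x\le\gamma).
\]
Both logarithms are at most $\cE\le\cE(\bar r)/(2\cL^2)$. A change of $\tau_i$ changes the first by at most $C\cE K/(Nr)\le Cr^{3/2}$, and the second by at most $|(P\tau)_i|+P_{ii}$. So both functions are allowed. Proposition \ref{planted} gives $\nu_{0,s}(G_1)\le2$ and $\nu_{0,1-x}(G_2)\le1+e^{Cb(\gamma)}$. By Markov's inequality,
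\begin{align}
\nu_{t,s}\big(\|\Pi\tau\|_\infty>r\big)&\le e^{-c_0\cE/2}&&\text{for }t\le\min(s,t_0),\label{mix1}\\
\nu_{t_0,1-x}\big(U>2\cE_1/x\big)&\le e^{-\cE_1/2}&&\text{for }0<x\le\gamma.\label{mix2}
\end{align}
In particular the inequality in $\cH(r)$ holds when $t\le t_0$.

\emph{Step 2: times $t>t_0$.} Let $V$ be the conditional entropy \eqref{entropy} between the times $t_0$ and $1+\delta_0$. Outside the events in \eqref{mix1} and \eqref{mix2}, we have $U\le2\cE_1/(1-s)$ for $s\le1-\delta_0$, and $U\le Nr^2/2$ for $|s-1|\le\delta_0$. Also $U\le N/2$ always. Therefore
\[
V\le\cE_1\log(1/\delta_0)+\delta_0Nr^2+NY,
\]
where $Y\ge0$, the time integral of the conditional probabilities of those events, is $\cF_{t_0}$-measurable and $\E Y\le2e^{-\cE_1/2}$. We have $\log(1/\delta_0)\le\cL/3$ and $\delta_0Nr^2=\cE\delta_0b(r)/r\le2\cE/\cL^4$. Hence $V\le\cE/\sqrt\cL$ on the event $\Omega=\{Y\le1/N\}$, and $\Pb(\Omega^c)\le2Ne^{-\cE_1/2}$.

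For $t_0<t\le s\le1+\delta_0$, the martingale property and \eqref{convex} give
\[
\E\big[W_sW_{t_0}/W_t^2\mid\cF_{t_0}\big]=\E\big[W_{t_0}/W_t\mid\cF_{t_0}\big]\le e^{2V}.
\]
By the Cauchy--Schwarz inequality and \eqref{mix1},
\begin{align*}
\nu_{t,s}\big(\|\Pi\tau\|_\infty>r\big)&\le\Pb(\Omega^c)+\Big(\E\,\mathbf 1_\Omega\frac{W_sW_{t_0}}{W_t^2}\Big)^{1/2}\nu_{t_0,s}\big(\|\Pi\tau\|_\infty>r\big)^{1/2}\\
&\le2Ne^{-\cE_1/2}+e^{\cE/\sqrt\cL-c_0\cE/4}\ \le\ e^{-\cE/\cL^2}.\qedhere
\end{align*}
\end{proof}

\section{A formula for the quenched pressure of the DBM}\label{sec:main}

We shall interpolate from the DBM to the model of rank one with matrix $P_w$, and from there to an SK model. In the second stage $\av w^2$ must stay fixed and $\av w^3$ almost fixed. This requirement determines $N_*$.

\begin{lemma}\label{path}
There is a continuous path $w(u)\in[0,C]^N$, $u\in[0,1]$, of class $C^1$ on $(0,1)$, with the following properties. It starts at $w$ and ends at a vector equal to $\sqrt{N/N_*}$ on $N_*$ sites and to $0$ elsewhere. Each $w(u)$ takes at most $K+2$ values and satisfies $\av w(u)^2=1$. With $\kappa(u)=\av w(u)^3$,
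\[
\int_0^1\av|\dot w|\,du\le C,\qquad\int_0^1|\dot\kappa|\,du\le\frac CN .
\]
\end{lemma}

\begin{proof}
Order the sites so that $w$ is nonincreasing, and let $N'=\lfloor N/(2\max w^2)\rfloor$. Then $cN\le N'<N_*$. Define
\[
z^0=w^2,\qquad z^1_i=\frac N{N_*}\mathbf 1_{i\le N_*},\qquad z^2_i=\frac N{N'}\mathbf 1_{i\le N'},\qquad\phi(z)=\av z^{3/2}.
\]
The function $\phi$ is strictly convex, $\phi(z^0)=\kappa$, and $\kappa_1=\phi(z^1)=\sqrt{N/N_*}$ lies in $[\kappa,\kappa+C/N]$. If $z^0=z^1$ we take the constant path, so assume $z^0\ne z^1$.

Among the vectors with $\av z=1$ and $0\le z\le N/N'$, the vector $z^2$ maximises both $\av(z\sqrt{z^0})$ and $\av(z\sqrt{z^1})$. So for $j=0,1$ the derivative of $\phi$ at $z^j$ towards $z^2$ is nonnegative, and $\phi$ increases strictly on that segment. On the triangle $y_1,y_2\ge0$, $y_1+y_2\le1$, consider
\[
z(y)=(1-y_1-y_2)z^0+y_1z^1+y_2z^2,\qquad\Phi(y)=\phi(z(y))-\kappa-y_1(\kappa_1-\kappa).
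\]
The convex function $\Phi$ vanishes at $(0,0)$ and $(1,0)$, is negative between them, and is positive on the rest of the boundary. Thus $\{\Phi\le0\}$ is a convex body, bounded by the base of the triangle and by an interior arc on which $\Phi=0$. The arc is $C^1$, because $\Phi$ is $C^1$ and does not attain its minimum there.

Take $w(u)=\sqrt{z(y(u))}$, where $y(u)$ runs along the arc. Its coordinates are positive for $0<u<1$. On the boundary of a convex body, a monotone function of an affine function has total variation at most twice its oscillation. Apply this to each $w_i(u)$ and to $\kappa(u)=\kappa+y_1(u)(\kappa_1-\kappa)$.
\end{proof}

\begin{theorem}\label{main}
Let $A>0$. There are $C$ and $N_0$, depending only on $A$, such that every DBM with $N\ge N_0$ that satisfies \eqref{hyp} obeys
\be\label{maineq}
\Big|\,D^{DBM}_{\Lambda_N}(\beta)-D^{SK}_{N_*}\big(\sqrt{\rho/2}\big)-\Gamma\,\Big|\le C\varepsilon,\qquad
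\varepsilon=K\log^8N\,\max\Big(N^{-1/6},\ \sqrt N(\rho-1)_+^2\Big).
\ee
Its layer overlaps satisfy
\be\label{profile}
\sum_{p=1}^K\lambda_p\,\E\big\langle(q_p-w_pR)^2\big\rangle\le\frac{CK^2}N .
\ee
Finally, let $g$ be a $C^3$ function of an array indexed by the pairs of $n$ replicas, bounded by $1$ together with its derivatives up to order three. Then
\be\label{overlaps}
\Big|\,\E\Big\langle g\Big(\big(\sqrt{N/N_*}\,R^e/\delta\big)_e\Big)\Big\rangle^{DBM}-\E\Big\langle g\big((q^e/\delta)_e\big)\Big\rangle^{SK}\Big|\le C_n\,\varepsilon,
\ee
where the SK model is the one in \eqref{maineq} and $C_n$ depends only on $A$ and $n$.
\end{theorem}

\begin{proof}
All the models below are taken at time $\rho\le1+\delta_0$, and $\nu=\nu_{\rho,\rho}$. Let $G$ be the function of $(R^e)_e$ in the first term of \eqref{overlaps}.

\emph{From the DBM to rank one.} Let $P(u)=(1-u)P^{DBM}+uP_w$, and let $\Pi$ average over the layers. By Lemma \ref{spectral} and Proposition \ref{quenched}, $\cH(\delta)$ holds for every $u$. Put $\Pi'=\Pi-P_w$ and $Q=P^{DBM}-P_w$, so that $\dot U^e=-\frac12\tau^e\cdot Q\tau^e$. On the range of $\Pi'$, the matrix $I-\rho P(u)$ has the eigenvalues $1-(1-u)\mu_k$, $k\ge2$. By \eqref{gap} these are at least $x=c(u+K^{-2})$, and the sum of their inverses is at most $CK/\sqrt x\le Cb(x)/x$. A change at one site changes $G$ by at most $C/(N\delta)\le C\delta^2$. Lemma \ref{massive}(ii), applied to $1$ and to $G+2$, gives
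\be\label{gauss}
\rho\,\nu(F\,\tau^e\cdot Q\tau^e)=\nu(F)\sum_{k=2}^K\frac{\mu_k}{1-(1-u)\mu_k}+O(\omega_\delta(x))\qquad\text{for }F=1\text{ and }F=G .
\ee
The integral over $u$ of the sum is $4\Gamma$. By \eqref{intomega} with $\gamma=cK^{-2}$, that of the error is $O(K\delta+\varepsilon+\varepsilon^2)=O(\varepsilon)$. So by \eqref{deriv} the defect $-\E\log W_\rho$ at $u=0$ equals the defect at $u=1$ plus $\Gamma+O(\varepsilon)$. The average $\nu(G)$ changes by $O(\varepsilon)$, because $\sum_ea_e=0$.

At $u=0$ the same lemma with $Q=\Pi'$ gives $\nu(|\Pi'\tau|^2)\le CK^2$. This is \eqref{profile}.

\emph{From rank one to the SK model.} Now let $w=w(u)$ follow the path of Lemma \ref{path}, with $P=\Pi=P_w$ and $R^e=\av(w\tau^e)$. This pair is admissible and $|R^e|\le\|\Pi\tau^e\|_\infty$. By Proposition \ref{quenched}, $|R^e|\le\delta$ outside a negligible event.

Let $f$ be a $C^2$ function of $(R^e)_e$ whose derivatives of order $j\le2$ are $O(a\delta^{-j})$ where $\max_e|R^e|\le2\delta$, and are $O(N^{5})$ on $\max_e|R^e|\le2$. We claim that
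\be\label{rankone}
\nu(\tau_i^{12}f)=w_i\Big(\rho\,\nu(R^{12}f)+\frac{\nu(\partial_{12}f)}N\Big)+w_i^2\rho^2\sum_{c=3}^{n+1}a_c\,\nu(R^{1c}R^{2c}f)+O(a\delta^3).
\ee
Let a circle denote evaluation at $R^e-w_i\tau_i^e/N$. Then $m^e=w_i(R^e)^\circ$, and
\[
f=f^\circ+\frac{w_i}N\sum_e\tau_i^e(\partial_ef)^\circ+O\big(a(N\delta)^{-2}\big).
\]
Multiply by $\tau_i^{12}$ and apply \eqref{cav2} to the first term. By \eqref{cav1}, the terms with $e\ne12$ contribute $O(a/N)$. Removing the circles also costs $O(a/N)$. Since $1/N\le\delta^3$, \eqref{rankone} follows. By symmetry it holds for every pair.

The coefficients of $w_i$ and $w_i^2$ in \eqref{rankone} do not depend on $i$, and the second is $O(a\delta^2)$. Multiply by $\dot w_i$ and average over $i$. As $\av(w\dot w)=0$ and $\av(w^2\dot w)=\dot\kappa/3$, the quantity $\dot R^e=\av(\dot w\tau^e)$ satisfies
\be\label{dotR}
|\nu(\dot R^ef)|\le Ca\,\big(\delta^2|\dot\kappa|+\delta^3\av|\dot w|\big).
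\ee
Here $\dot U^e=NR^e\dot R^e$. Taking into account that $G$ depends on $u$ through $R$, \eqref{deriv} gives
\[
\frac d{du}\E\log W_\rho=-\frac{\rho N}2\nu(\dot RR),\qquad
\frac d{du}\nu(G)=\rho N\sum_ea_e\,\nu(\dot R^eR^eG)+\sum_e\nu(\dot R^e\partial_eG).
\]
Use \eqref{dotR} with $a=\delta$ for $f=R^e$ and $f=R^eG$, and with $a=1/\delta\le N\delta$ for $f=\partial_eG$. Both derivatives are at most $CN(\delta^3|\dot\kappa|+\delta^4\av|\dot w|)$ in absolute value. By Lemma \ref{path} their integrals are $O(N\delta^4)=O(\varepsilon)$.

At $u=1$ the entries of $\rho P$ equal $\rho/N_*$ on a set of $N_*$ sites, and the other spins are free. This is the SK model of size $N_*$ at inverse temperature $\sqrt{\rho/2}$, and its overlap is $\sqrt{N/N_*}\,R^e$. The two interpolations together prove \eqref{maineq} and \eqref{overlaps}.
\end{proof}

\section{The critical depth of the DBM}\label{sec:crit}

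We now take $\rho=1$, the boundary of the annealed region. Du and Huang proved the following facts about the SK model of size $n$ at $\beta=1/\sqrt2$.
\begin{enumerate}
\item[(a)] The variance of $\log Z$ is $\frac16\log n+O(1)$, and $(\log Z-\log\E Z+\frac1{12}\log n)/\sqrt{(\log n)/6}$ converges in law to a standard Gaussian \cite[Theorem 1.3]{DH1}.
\item[(b)] The Gibbs distribution of $n^{1/3}q$ converges in law to a random probability measure $\mathfrak P$, defined in terms of the Airy$_1$ point process \cite[Theorem 1.1]{DH2}.
\end{enumerate}
By uniform integrability, (a) implies $D_n^{SK}(1/\sqrt2)=\frac1{12}\log n+o(\sqrt{\log n})$. These facts are used only in the next corollary.

\begin{corollary}
Consider a sequence of DBMs with $\rho=1$ and $N\to\infty$ that satisfy the condition on the widths in \eqref{hyp} with a fixed $A$.
\begin{enumerate}
\item[(i)] If the widths are equal and $K\le N^{1/6}/\log^8N$, then
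\[
D^{DBM}_{\Lambda_N}=\frac K4\log2-\frac34\log K+\frac1{12}\log N+o(\sqrt{\log N}).
\]
\item[(ii)] If $K=o(N^{1/6}/\log^{20}N)$, then $N^{2/3}\sum_p\lambda_p\E\langle(q_p-w_pR)^2\rangle\to0$, and the Gibbs distribution of $N^{1/2}N_*^{-1/6}R$ converges in law to $\mathfrak P$, for the weak topology.
\end{enumerate}
\end{corollary}

\begin{proof}
For equal widths $\mu_k=\cos k\alpha/\cos\alpha$, with $\alpha=\pi/(K+1)$. Differentiate the identity $2^K\prod_k(\cos\theta-\cos k\alpha)=\sin((K+1)\theta)/\sin\theta$ at $\theta=\alpha$. This gives
\[
\prod_{k=2}^K(1-\mu_k)=\frac{K+1}{2^K\sin^2\alpha\,\cos^{K-1}\alpha},\qquad\text{so}\qquad\Gamma=\frac K4\log2-\frac34\log K+O(1).
\]
Since $cN\le N_*\le N$, (i) follows from \eqref{maineq} and (a).

The first part of (ii) follows from \eqref{profile}. For the second, apply \eqref{overlaps} to $\prod_jg_j(N_*^{1/3}\delta\,y^{2j-1,2j})$, where the $g_j$ are finitely many smooth functions of compact support. The derivatives up to order three are $O(\cL^{12})$, and $\cL^{12}\varepsilon\to0$. So the joint moments of the Gibbs averages of the $g_j$ have the same limits in the two models, and (b) applies.
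\end{proof}

The last result shows that the restriction on the depth cannot be removed. Since SK defects are nonnegative, it excludes \eqref{maineq} with a bounded error for an SK model of any size and temperature.

\begin{theorem}\label{sharp}
There are absolute constants $c>0$ and $N_0$ with the following property. If $N\ge N_0$, the widths are equal, $\rho=1$ and $N^{1/6}\log^2N\le K\le N^{2/3}$, then
\[
D^{DBM}_{\Lambda_N}\le\Gamma-\frac{c\,K}{N^{1/6}\sqrt{\log N}} .
\]
\end{theorem}

\begin{proof}
Let $P=P^{DBM}$. Let $S\ge P$ be obtained by coupling the last layer to the first in the same way as consecutive layers. Its row sums are $1/\cos\alpha\le1+r/4$, where $r=N^{-1/3}$. Lemma \ref{explore} applies with $\psi=r/4$ and $h=r^2/16$, and gives $h^2\,\E\sum_\cC|\cC|^2\le C$. All sites are equivalent for $S$, so the mean size of the cluster of a site is at most an integer $\chi$ of order $N^{1/3}$. The same bound holds for the rates $tP$, $t\le1$, restricted to any set of sites.

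We deduce that clusters have small radius. As in \cite{KN}, we take a supremum over subgraphs. Fix $t\le1$, and let $\pi(m)$ be the maximum, over sets of sites $X$ and $i\in X$, of the probability that the cluster of $i$ in $X$ contains a site at graph distance at least $m$ from $i$. Given $X$ and $i$, there is $1\le\ell\le2\chi$ such that the mean number of sites at distance exactly $\ell$ is at most $1/2$. Reveal these sites by testing only the edges incident to sites at smaller distance. A geodesic of length $m>2\chi$ continues from one of them through untested edges. Thus $\pi(m)\le\frac12\pi(m-2\chi)$, and $\pi(T)\le N^{-2}$ for an odd integer $T$ of order $N^{1/3}\log N$.

Lemma \ref{perc} and a union bound over short paths give $\nu_{0,t}(\tau_i\tau_j)\le\sum_{\ell<T}t^\ell(P^\ell)_{ij}+N^{-2}$. By \eqref{convex} and \eqref{entropy},
\[
D^{DBM}_{\Lambda_N}\le\frac14\int_0^1\sum_{i,j}P_{ij}\,\nu_{0,t}(\tau_i\tau_j)\,dt\le1+\frac14\sum_{\ell=1}^T\frac{\tr P^\ell}\ell
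\le\Gamma+C\log N-\frac14\sum_{k=2}^K\sum_{\ell>T}\frac{\mu_k^\ell}\ell .
\]
Every inner sum is nonnegative: for $\mu_k<0$ it is an alternating series with positive first term, because $T$ is odd. For $k\le K/\sqrt T$ we have $\mu_k\ge1-C/T$, and the inner sum is at least $c$. The double sum is therefore at least $cK/\sqrt T\ge c\log^{3/2}N$, which dominates $C\log N$.
\end{proof}

\section{Conclusions}

For a DBM in zero field whose widths satisfy \eqref{hyp}, the comparison with $K$ SK models becomes, on the closed annealed region, an asymptotic identity with one. The top eigenvalue of $M$ gives the temperature of that model and the third moment of the top eigenvector gives its size. The other eigenvalues contribute the explicit term $\Gamma$. At the boundary of the annealed region, and for equal widths, this description is accurate to $o(1)$ up to the depth $N^{1/6}$ and fails just beyond it, apart from logarithmic factors.

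We have not tried to optimise the powers of the logarithm. We leave open the crossover at depth of order $N^{1/6}$, as well as the case of very deep networks with strongly unequal widths.

\begin{thebibliography}{99}

\bibitem{AB} E. Abbe, E. Boix-Adser\`a, {\em An information-percolation bound for spin synchronization on general graphs}, Ann. Appl. Probab. 30 (2020).

\bibitem{AiB} M. Aizenman, D.J. Barsky, {\em Sharpness of the phase transition in percolation models}, Commun. Math. Phys. 108 (1987).

\bibitem{ALR} M. Aizenman, J.L. Lebowitz, D. Ruelle, {\em Some rigorous results on the Sherrington--Kirkpatrick spin glass model}, Commun. Math. Phys. 112 (1987).

\bibitem{ABCM} D. Alberici, A. Barra, P. Contucci, E. Mingione, {\em Annealing and replica-symmetry in Deep Boltzmann Machines}, arXiv:2001.07714.

\bibitem{ACM} D. Alberici, P. Contucci, E. Mingione, {\em Deep Boltzmann machines: rigorous results at arbitrary depth}, arXiv:2004.04495.

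\bibitem{BCMT} A. Barra, P. Contucci, E. Mingione, D. Tantari, {\em Multi-species mean field spin glasses. Rigorous results}, Ann. Henri Poincar\'e 16 (2015).

\bibitem{BS} E. Bates, Y. Sohn, {\em Balanced multi-species spin glasses}, preprint (2025).

\bibitem{BM} J. Boursier, J.-C. Mourrat, {\em Free energy of non-convex multi-species Ising spin glasses with external fields}, arXiv:2610.18350.

\bibitem{CHI} H.-B. Chen, F.-H. Ho, V. Issa, {\em Free energy of non-convex vector spin glasses}, arXiv:2610.18744.

\bibitem{CIM} H.-B. Chen, V. Issa, J.-C. Mourrat, {\em Free energy of non-convex multi-species spin glasses with centered Ising spins}, arXiv:2606.16636.

\bibitem{WKC} W.-K. Chen, {\em A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses}, arXiv:2311.08351.

\bibitem{YC} Y. Chen, {\em Gaussian convexity principles for sharp moderate deviations of Gaussian maxima and critical SK free energy variance}, arXiv:2607.21392.

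\bibitem{CLSX} Y. Cheng, S.-H. Liu, Q.-M. Shao, J.-Y. Xu, {\em Critical-window fluctuations and disorder universality for the Sherrington--Kirkpatrick model}, arXiv:2609.07446.

\bibitem{CL1} E. Collins-Woodfin, H.G. Le, {\em Order of fluctuations of the free energy in the positive semi-definite MSK model at critical temperature}, arXiv:2501.11732.

\bibitem{CL2} E. Collins-Woodfin, H.G. Le, {\em Free energy fluctuations of the bipartite spherical SK model at critical temperature}, Ann. Henri Poincar\'e 26 (2025).

\bibitem{DW} P.S. Dey, Q. Wu, {\em Fluctuation results for multi-species Sherrington--Kirkpatrick model in the replica symmetric regime}, arXiv:2012.13381.

\bibitem{DH1} H. Du, B. Huang, {\em Fluctuations of the Sherrington--Kirkpatrick free energy at critical temperature}, arXiv:2607.02172.

\bibitem{DH2} H. Du, B. Huang, {\em Overlap distribution of the critical Sherrington--Kirkpatrick model}, arXiv:2608.08752.

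\bibitem{KN} G. Kozma, A. Nachmias, {\em The Alexander--Orbach conjecture holds in high dimensions}, Invent. Math. 178 (2009).

\bibitem{NP} A. Nachmias, Y. Peres, {\em The critical random graph, with martingales}, Israel J. Math. 176 (2010).

\bibitem{New} C.M. Newman, {\em Gaussian correlation inequalities for ferromagnets}, Z. Wahrsch. Verw. Gebiete 33 (1975).

\bibitem{Pan} D. Panchenko, {\em The free energy in a multi-species Sherrington--Kirkpatrick model}, Ann. Probab. 43 (2015).

\bibitem{PW} Y. Polyanskiy, Y. Wu, {\em Application of the information-percolation method to reconstruction problems on graphs}, Math. Stat. Learn. 2 (2019).

\bibitem{So} S. Sodin, {\em The spectral edge of some random band matrices}, Ann. of Math. 172 (2010).

\bibitem{Tal} M. Talagrand, {\em Mean Field Models for Spin Glasses}, Volumes I and II, Springer, 2011.

\end{thebibliography}
\end{document}
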